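\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[left=1.25in,right=1.25in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{procedure}{Procedure}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\cov}{Cov}
\newcommand{\ex}{\mathrm{E}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\op}{o_{\pr}(1)}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\convl}{\rightsquigarrow}
\newcommand{\cwconv}{\overset{\pr}{\underset{\tau}{\rightsquigarrow}}}
\newcommand{\eql}{\overset{\mathcal D}{=}}

\begin{document}

\title{A short proof of the limit theorem for\\ randomization tests of copula symmetry}
\author{Claude}
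\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beare and Seo (2020) calibrate tests of copula exchangeability and radial symmetry by randomly transforming rank pairs and ranking them again. We give a short proof of their main result: for iid bivariate data with continuous margins and a copula that is regular in the sense of Segers (2012), the conditional law of each of their six randomized statistics converges in probability, and under symmetry the limit is the null limit law of the statistic. One argument covers both symmetries. The linearized ranking map commutes with the symmetry, and this reduces the randomized statistic to a functional of a sum with independent random signs. Beyond the basic rules of weak convergence, we use only Donsker's theorem for empirical distribution functions.
\end{abstract}

\section{Introduction}\label{secintro}

In this paper we simplify the asymptotic theory of the tests of copula symmetry introduced by \citet{BS20}. The data are independent and identically distributed (iid) pairs with continuous margins and copula $C$. Let $\pi$ be one of the maps
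\begin{equation}\label{pi}
\pi(u,v)=(v,u)\qquad\text{or}\qquad\pi(u,v)=(1-u,1-v),
\end{equation}
and write $C^\pi$ for the cumulative distribution function (cdf) of $\pi(U,V)$ when $(U,V)$ has cdf $C$. The null hypothesis is $C=C^\pi$. It is called exchangeability for the first map and radial symmetry for the second.

Statistics for these hypotheses were studied by \citet{GNQ12} and \citet{GN14}, who calibrated them with the multiplier bootstrap of \citet{RS09}. Beare and Seo instead apply $\pi$ to a random subset of the rank pairs, rank the resulting points again, and recompute the statistic. Their Theorems 4.3 and 4.4 assume the smoothness condition of \citet{S12}. They assert that the conditional law of the recomputed statistic converges whether or not the null is true, and that under the null it converges to the limit law of the original statistic.

The original proof has several layers. A conditional limit theorem for the transformed ranks is obtained from the triangular array theorem of \citet{P90}. A modified conditional delta method is then applied four times, using two Hadamard differentiability results from the literature. Finally, the limits are matched by separate covariance calculations for the two symmetries.

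We replace these layers with one cancellation. Let $J$ be the linear operator that $\pi$ induces on cdfs, and let $\bar C=\frac12(C+C^\pi)$. The empirical cdf $\tilde C_n^\tau$ of the transformed rank pairs satisfies
\begin{equation}\label{split}
\sqrt n(\tilde C_n^\tau-\bar C)=\tfrac12(I+J)\mathbb C_n+\tfrac12(I-J)\mathbb M_n+\op,
\end{equation}
where $\mathbb C_n$ is the empirical copula process and $\mathbb M_n$ is a normalized sum of iid indicators with independent random signs. To first order, ranking the points again applies a linear operator $L$, and forming the statistic applies $I-J$. Since $LJ=JL$ and $J^2=I$, the term in $\mathbb C_n$ is annihilated, and what remains is $L(I-J)\mathbb M_n$. Every process is thus centered at a fixed copula, and no conditioning is needed until the last step, where it concerns a real random variable. The same commutation rule identifies the limit under the null.

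Most of the ingredients have precedents. Our linearization of ranking, Lemma \ref{lemrank}, is due in substance to \citet{S12} and \citet{BV13}. We include a proof, which follows Segers and inverts the margins in the manner of \citet{V72}. Random signs already appear in a covariance calculation in the proof of Lemma 4.1 of \citet{BS20}, and forms of the commutation rule appear in their Lemmas A.5 and A.6, where they serve to compare limit laws under the null. The passage from two unconditional replicates to a conditional limit is due to \citet{H52}; see also \citet{CR13} and \citet{BK19}. Our contribution is to use the commutation rule before passing to the limit, for symmetric and asymmetric $C$ alike, so that these elementary tools suffice.

Some other work is related. \citet{R89} compares randomization and bootstrap tests in general settings. \citet{D23} proves a conditional Donsker theorem and delta method for iid observations randomized by a group; rank pairs, however, are not independent. \citet{S18} treats a two-sample copula problem, checking Hoeffding's condition before re-ranking and then applying the conditional delta method. \citet{BFG22} obtain a randomization counterpart of a multiplier test of radial symmetry in higher dimensions, and compare the two by simulation.

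Sections \ref{secstats} and \ref{secproc} recall the statistics and the procedure. Section \ref{secasym} states three lemmas and the main theorem, and Section \ref{secfinal} comments on them. All proofs are in Appendix \ref{appx}.

\section{Test statistics}\label{secstats}

\subsection{Basic setup}

Throughout, $(X_1,Y_1),\ldots,(X_n,Y_n)$ are iid with continuous margins $F$ and $G$ and copula $C$. The unobserved points $\xi_i=(F(X_i),G(Y_i))$ are then iid with cdf $C$. We discard the null event on which they have a tie in some coordinate or meet the boundary of the unit square. Let $\xi_{ni}$ be the pair of coordinatewise ranks of $\xi_i$, divided by $n$. These normalized ranks coincide with those of the data. For points $z$ and $x=(u,v)$ of $[0,1]^2$ put $e_z(x)=\ind(z\leq x)$. The empirical copula and the empirical copula process are
\[
C_n=\frac1n\sum_{i=1}^ne_{\xi_{ni}},\qquad\mathbb C_n=\sqrt n(C_n-C).
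\]

\begin{definition}[\citealp{S12}]
The copula $C$ is regular if its partial derivative $\dot C_1$ exists and is continuous on $(0,1)\times[0,1]$, and likewise $\dot C_2$ on $[0,1]\times(0,1)$.
\end{definition}

We work in the space of bounded Borel functions on $[0,1]^2$ with the uniform norm $\|\cdot\|$. Let $\mathbf E$ be the subspace of functions that vanish when $u=0$ or $v=0$, and let $\mathbf E_0$ consist of the members of $\mathbf E$ that also vanish at $(1,1)$. For regular $C$ define the bounded linear operator
\begin{equation}\label{L}
L_C\theta(u,v)=\theta(u,v)-\dot C_1(u,v)\theta(u,1)-\dot C_2(u,v)\theta(1,v).
\end{equation}
The derivatives take values in $[0,1]$. We set them to zero at the boundary points not covered by the definition. This choice has no effect when $\theta\in\mathbf E_0$, since the factors multiplying them vanish there. For the same reason, $L_C$ sends continuous members of $\mathbf E_0$ to continuous members of $\mathbf E_0$.

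\subsection{Symmetry test statistics}

Fix either map $\pi$ in \eqref{pi}. If $K$ is the empirical cdf of some points, let $K^\pi$ be the empirical cdf of their images under $\pi$. We let $W_n$ stand for any of
\[
R_n=n\int(C_n-C_n^\pi)^2\,\dd x,\quad S_n=n\int(C_n-C_n^\pi)^2\,\dd C_n,\quad T_n=\sqrt n\,\|C_n-C_n^\pi\|.
\]
For radial symmetry these are the statistics called $R_n'$, $S_n'$ and $T_n'$ by \citet{BS20}. With $\bar C=\frac12(C+C^\pi)$, the corresponding limiting functionals are, respectively,
\[
\Gamma(\theta)=\int\theta^2\,\dd x,\qquad\Gamma(\theta)=\int\theta^2\,\dd\bar C,\qquad\Gamma(\theta)=\|\theta\|.
\]
Each is Lipschitz on bounded sets. The copula $\bar C$ satisfies $\bar C^\pi=\bar C$ and is regular whenever $C$ is. We write $L=L_{\bar C}$.

\section{Feasible randomization procedure}\label{secproc}

The critical value of \citet{BS20} is a quantile of the conditional law, given the data, of the following statistic.

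\begin{procedure}[Randomized statistic]\label{proc}\leavevmode
\begin{enumerate}
\item Independently of the data, draw iid $\tau_1,\ldots,\tau_n$ uniform on $\{0,1\}$. Form the points $\pi^{\tau_i}\xi_{ni}$, where $\pi^0$ is the identity and $\pi^1=\pi$. Call their empirical cdf $\tilde C_n^\tau$.
\item Subtract $\eta_i/n$ from both coordinates of the $i$th point, where the $\eta_i$ are further independent draws, uniform on $(0,1)$.
\item Let $C_n^\tau$ be the empirical cdf of the normalized ranks of the perturbed points. Obtain $W_n^\tau$ by putting $C_n^\tau$ in place of $C_n$ in the definition of $W_n$.
\end{enumerate}
\end{procedure}

The coordinates in Step 1 are multiples of $1/n$, so Step 2 merely breaks ties. At most two points are tied at any value of a coordinate, one with $\tau_i=0$ and one with $\tau_i=1$. We will need nothing else about Step 2.

\section{Asymptotic properties}\label{secasym}

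\subsection{Weak convergence}

Weak convergence $\convl$ is understood as in \citet{VW96}. Remainders written $O(\cdot)$, $O_\pr(\cdot)$ or $\op$ are uniform over $[0,1]^2$. The last two refer to the joint (outer) probability of the data and the randomization.

\begin{definition}\label{cwcdef}
We write $W_n^\tau\cwconv W$ if $\sup_\varphi|\ex_\tau\varphi(W_n^\tau)-\ex\varphi(W)|\to0$ in probability. Here $\ex_\tau$ is expectation given the data, and $\varphi$ ranges over the real functions with $|\varphi|\leq1$ and Lipschitz constant at most one.
\end{definition}

Since $W_n^\tau$ is a random variable, the additional measurability requirement in Definition 4.1 of \citet{BS20} holds automatically.

The limit theorem we take as given is Donsker's theorem for cdfs \citep[Examples 1.5.10, 2.1.3 and 2.5.4]{VW96}. It says that, for iid vectors $\zeta_i$ in $\mathbf R^d$, the process $t\mapsto n^{-1/2}\sum_i(\ind(\zeta_i\leq t)-\pr(\zeta_i\leq t))$ converges weakly in $\ell^\infty(\mathbf R^d)$ to a tight centered Gaussian process with the same covariance, whose paths are uniformly continuous for its standard deviation semimetric.

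Let $\tau'$ be an independent copy of $\tau$, and put $\epsilon_i=(-1)^{\tau_i}$, $\epsilon_i'=(-1)^{\tau_i'}$ and
\[
\mathbb B_n=\frac1{\sqrt n}\sum_{i=1}^n(e_{\xi_i}-C),\quad
\mathbb M_n=\frac1{\sqrt n}\sum_{i=1}^n\epsilon_ie_{\xi_i},\quad
\mathbb M_n'=\frac1{\sqrt n}\sum_{i=1}^n\epsilon_i'e_{\xi_i}.
\]
Since $\epsilon_i=2\cdot\ind(\tau_i\leq0)-1$, Donsker's theorem for $\zeta_i=(\xi_i,\tau_i,\tau_i')$ gives
\begin{equation}\label{donsker}
(\mathbb B_n,\mathbb M_n,\mathbb M_n')\convl(\mathbb B,\mathbb M,\mathbb M').
\end{equation}
The three Gaussian limits are uncorrelated, hence independent, and $\mathbb M\eql\mathbb M'$. Their paths are continuous because $C$ has uniform margins. They lie in $\mathbf E$, and those of $\mathbb B$ lie in $\mathbf E_0$.

We also use asymptotic equicontinuity, in the following form. Suppose that $\theta_n\convl\theta$, where $\theta$ has continuous paths, and that $q_n$ are random maps of $[0,1]^2$ into itself. Then
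\begin{equation}\label{equi}
\sup_x|q_n(x)-x|=\op\quad\text{implies}\quad\theta_n\circ q_n=\theta_n+\op.
\end{equation}
Indeed, for each $\delta>0$ the $\delta$-modulus of continuity of $\theta_n$ converges weakly to that of $\theta$, which tends to zero as $\delta\downarrow0$.

\subsection{Ranking and symmetry}

Our first lemma describes the effect of ranking. We will apply it once to the data and once to the transformed ranks. Given $n$ points of $[0,1]^2$, let $a_n(u)$ be the $\lfloor nu\rfloor$th smallest of their first coordinates, with $a_n(u)=0$ for $u<1/n$. Define $b_n(v)$ in the same way from the second coordinates, and put $q_n(u,v)=(a_n(u),b_n(v))$.

\begin{lemma}\label{lemrank}
Let $K_n$ be the empirical cdf of $n$ random points of $[0,1]^2$, no three of which are tied in either coordinate. Let $K_n^\sharp$ be the empirical cdf of their normalized ranks, with ties broken in any way. Suppose that $\theta_n=\sqrt n(K_n-K)\convl\theta$, where $K$ is a regular copula and $\theta$ has continuous paths in $\mathbf E_0$. Then $\sup_x|q_n(x)-x|=O_\pr(n^{-1/2})$ and
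\[
\sqrt n(K_n^\sharp-K)=L_K\theta_n+\op.
\]
\end{lemma}

Next we describe the symmetry. Define the bounded linear operator $J$ by
\[
J\theta(u,v)=\begin{cases}\theta(v,u)&\text{(exchangeability),}\\
\theta(1,1)-\theta(1-u,1)-\theta(1,1-v)+\theta(1-u,1-v)&\text{(radial symmetry).}\end{cases}
\]
It preserves continuity, and $JC=C^\pi$ and $J\bar C=\bar C$. For exchangeability, $Je_z=e_{\pi z}$. For radial symmetry, $Je_z(x)=\ind(z_1>1-u,\,z_2>1-v)$, which equals $e_{\pi z}(x)$ unless $z_1=1-u$ or $z_2=1-v$. Thus in both cases
\begin{equation}\label{Je}
\sum_{i=1}^n|Je_{z_i}-e_{\pi z_i}|\leq2\quad\text{if $z_1,\ldots,z_n$ have no ties in either coordinate.}
\end{equation}

\begin{lemma}\label{lemcomm}
The operator $J$ maps $\mathbf E$ into itself, preserving the value at $(1,1)$, and $J^2=I$ on $\mathbf E$. If $C$ is regular, then
\[
LJ\theta=JL\theta=(L\theta)\circ\pi\quad\text{for all }\theta\in\mathbf E_0.
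\]
\end{lemma}

\subsection{Limit of the randomized statistic}

Together, the two lemmas yield the cancellation described in Section \ref{secintro}.

\begin{lemma}\label{lemexp}
If $C$ is regular, then $\|C_n^\tau-\bar C\|=O_\pr(n^{-1/2})$ and
\[
\sqrt n\bigl(C_n^\tau-(C_n^\tau)^\pi\bigr)=L(I-J)\mathbb M_n+\op.
\]
\end{lemma}

To state the main result, put $f_x(z)=e_z(x)-e_{\pi z}(x)$, and let $\mathbb A$ be a centered Gaussian process with continuous paths and
\begin{equation}\label{kerA}
\cov(\mathbb A(x),\mathbb A(y))=\tfrac14\,\ex f_x(\xi_1)f_y(\xi_1).
\end{equation}
Set $\mathbb C=L_C\mathbb B$ and $\mathbb D=L\mathbb A$. Multiplying out \eqref{kerA} gives the kernels (4.5) and (4.6) of \citet{BS20}, and differentiating $\bar C$ shows that $\mathbb D$ is the process in their Lemmas 4.2 and 4.3. The following theorem therefore contains their Theorems 4.3 and 4.4, under the same assumptions.

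\begin{thm}\label{thmmain}
Let the data be iid with continuous margins and regular copula $C$. Let $\pi$ be either map in \eqref{pi}, let $W_n$ be $R_n$, $S_n$ or $T_n$, and put $W=\Gamma(\mathbb D-\mathbb D\circ\pi)$. Then
\begin{equation}\label{Wexp}
W_n^\tau=\Gamma\bigl(L(I-J)\mathbb M_n\bigr)+\op,
\end{equation}
and $W_n^\tau\cwconv W$. If in addition $C=C^\pi$, then $\mathbb C-\mathbb C\circ\pi\eql\mathbb D-\mathbb D\circ\pi$ and $W_n\convl W$.
\end{thm}

\section{Final remarks}\label{secfinal}

Expansion \eqref{Wexp} shows that, for regular $C$, Procedure \ref{proc} agrees to first order with a multiplier bootstrap that uses weights $\pm1$ and knows the partial derivatives of $\bar C$. The second ranking supplies those derivatives. Without it the operator $L$ is absent, in line with the failure of naive randomization observed by \citet{BS20}. Our argument gives no rate for the remainder in \eqref{Wexp}, so it does not explain the small sample advantage over the multiplier bootstrap found in their simulations.

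\appendix

\section{Proofs and a supplementary lemma}\label{appx}

\begin{proof}[Proof of Lemma \ref{lemrank}]
A point with normalized first rank at most $u$ has first coordinate at most $a_n(u)$. The converse can fail only for points whose first coordinate equals $a_n(u)$, and there are at most two of these. The second coordinate behaves likewise. Hence
\[
\|K_n^\sharp-K_n\circ q_n\|\leq4/n,\qquad|K_n(a_n(u),1)-u|\leq2/n.
\]
As $K$ has uniform margins, the second bound gives $\sqrt n(a_n(u)-u)=-\theta_n(a_n(u),1)+O(n^{-1/2})$, and similarly for $b_n$. This proves the claim about $q_n$. By \eqref{equi} we then have
\[
\sqrt n(a_n(u)-u)=-\theta_n(u,1)+\op,\qquad\sqrt n(b_n(v)-v)=-\theta_n(1,v)+\op.
\]
Now use the first bound, \eqref{equi}, and the mean value theorem in one coordinate at a time:
\begin{align*}
\sqrt n(K_n^\sharp-K)(x)&=\theta_n(q_n(x))+\sqrt n\bigl(K(q_n(x))-K(x)\bigr)+O(n^{-1/2})\\
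&=\theta_n(x)-\dot K_1(y)\theta_n(u,1)-\dot K_2(y')\theta_n(1,v)+\op,
\end{align*}
where $y$ and $y'$ are within distance $|q_n(x)-x|$ of $x$.

It remains to replace $y$ and $y'$ by $x$. Fix $\delta\in(0,\frac12)$. Uniformly over $u\in[\delta,1-\delta]$, the error $|\dot K_1(y)-\dot K_1(x)|\,|\theta_n(u,1)|$ is $\op$, because $\dot K_1$ is uniformly continuous on $[\delta/2,1-\delta/2]\times[0,1]$. For the other values of $u$ the error is at most
\[
\sup_{u\notin[\delta,1-\delta]}|\theta_n(u,1)|\convl\sup_{u\notin[\delta,1-\delta]}|\theta(u,1)|.
\]
This limit tends to zero as $\delta\downarrow0$, since $\theta$ is continuous and $\theta(0,1)=\theta(1,1)=0$. The term in $y'$ is handled in the same way.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemcomm}]
For exchangeability $J\theta=\theta\circ\pi$, and all the claims follow from \eqref{L} and the identity $\dot{\bar C}_1(u,v)=\dot{\bar C}_2(v,u)$.

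For radial symmetry and $\theta\in\mathbf E$, the function $J\theta$ vanishes when $u=0$ or $v=0$, and
\[
J\theta(u,1)=\theta(1,1)-\theta(1-u,1),\qquad J\theta(1,v)=\theta(1,1)-\theta(1,1-v).
\]
Substitution gives $J\theta(1,1)=\theta(1,1)$ and $J^2\theta=\theta$. Now let $\theta\in\mathbf E_0$. Differentiating $\bar C=J\bar C$ gives $1-\dot{\bar C}_j=\dot{\bar C}_j\circ\pi$ wherever the $j$th coordinate lies in $(0,1)$. Therefore
\[
LJ\theta(x)=\theta(\pi x)-\bigl(1-\dot{\bar C}_1(x)\bigr)\theta(1-u,1)-\bigl(1-\dot{\bar C}_2(x)\bigr)\theta(1,1-v)=L\theta(\pi x).
\]
Finally, $\bar C$ has uniform margins, so $L\theta(u,1)=L\theta(1,v)=0$ for all $u$ and $v$. Hence $JL\theta=(L\theta)\circ\pi$ as well.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemexp}]
Apply Lemma \ref{lemrank} to $\xi_1,\ldots,\xi_n$. For these points $\xi_{ni}\leq x$ if and only if $\xi_i\leq q_n(x)$. Using \eqref{donsker} and \eqref{equi}, we get
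\begin{equation}\label{first}
\mathbb C_n=L_C\mathbb B_n+\op,\qquad\frac1{\sqrt n}\sum_{i=1}^n\epsilon_ie_{\xi_{ni}}=\mathbb M_n\circ q_n=\mathbb M_n+\op.
\end{equation}
Next, average over $i$ the identity
\[
e_{\pi^{\tau_i}\xi_{ni}}=\tfrac12(1+\epsilon_i)e_{\xi_{ni}}+\tfrac12(1-\epsilon_i)e_{\pi\xi_{ni}},
\]
and replace $e_{\pi\xi_{ni}}$ by $Je_{\xi_{ni}}$, which by \eqref{Je} changes the average by at most $2/n$. Subtracting $\bar C=\frac12(I+J)C$ and using \eqref{first}, we obtain \eqref{split}:
\[
\sqrt n(\tilde C_n^\tau-\bar C)=\theta_n+\op,\qquad\text{where }\theta_n=\tfrac12(I+J)\mathbb C_n+\tfrac12(I-J)\mathbb M_n\in\mathbf E_0.
\]
By \eqref{donsker} and \eqref{first}, $\theta_n$ converges weakly to a process with continuous paths in $\mathbf E_0$. So Lemma \ref{lemrank} applies to the points $\pi^{\tau_i}\xi_{ni}$ with $K=\bar C$, and gives
\[
\sqrt n(C_n^\tau-\bar C)=L\theta_n+\op.
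\]
This proves the first claim. For the second, $(C_n^\tau)^\pi=JC_n^\tau+O(n^{-1})$ by \eqref{Je}, and $J\bar C=\bar C$. Hence, by Lemma \ref{lemcomm},
\[
\sqrt n\bigl(C_n^\tau-(C_n^\tau)^\pi\bigr)=(I-J)L\theta_n+\op=L(I-J)\theta_n+\op.
\]
Since $J^2=I$ on $\mathbf E$, we have $(I-J)\theta_n=(I-J)\mathbb M_n$.
\end{proof}

The statistic $S_n$ requires a standard Helly--Bray argument.

\begin{lemma}\label{lemint}
Suppose that $\Delta_n\convl\Delta$, where $\Delta$ has continuous paths. Let $K_n$ be empirical cdfs of points in $(0,1]^2$ with $\|K_n-K\|=O_\pr(n^{-1/2})$ for some copula $K$. Then $\int\Delta_n^2\,\dd K_n=\int\Delta_n^2\,\dd K+\op$.
\end{lemma}

\begin{proof}
Let $k=\lceil n^{1/5}\rceil$, and let $r_n$ round both coordinates up to multiples of $1/k$. By \eqref{equi}, $\Delta_n^2=\Delta_n^2\circ r_n+\op$. The function $\Delta_n^2\circ r_n$ is constant on each of $k^2$ half-open squares that partition $(0,1]^2$, and the masses that $K_n$ and $K$ give to any such square differ by at most $4\|K_n-K\|$. The two integrals therefore differ by at most $4k^2\|\Delta_n\|^2\|K_n-K\|+\op=\op$.
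\end{proof}

\begin{proof}[Proof of Theorem \ref{thmmain}]
Put $\Delta_n=\sqrt n(C_n^\tau-(C_n^\tau)^\pi)$. By Lemma \ref{lemexp}, $\Delta_n\convl L(I-J)\mathbb M$, which has continuous paths. We have $W_n^\tau=\Gamma(\Delta_n)$ for $R_n$ and $T_n$, and $W_n^\tau=\Gamma(\Delta_n)+\op$ for $S_n$ by Lemma \ref{lemint}. Since $\Gamma$ is Lipschitz on bounded sets, Lemma \ref{lemexp} gives \eqref{Wexp}.

For each fixed $x$ we have $(I-J)\mathbb M_n(x)=n^{-1/2}\sum_i\epsilon_if_x(\xi_i)$ almost surely. So $(I-J)\mathbb M$ has covariance $\ex f_x(\xi_1)f_y(\xi_1)$, and we may take $\mathbb A=\frac12(I-J)\mathbb M$. By Lemma \ref{lemcomm},
\begin{equation}\label{Dlim}
\mathbb D-\mathbb D\circ\pi=L(I-J)\mathbb A=L(I-J)\mathbb M.
\end{equation}

Now run Procedure \ref{proc} a second time on the same data, with $\tau'$ and fresh perturbations. By \eqref{donsker}, \eqref{Wexp} and \eqref{Dlim}, $(W_n^\tau,W_n^{\tau'})\convl(W,W')$, where $W'$ is an independent copy of $W$. The two replicates are iid given the data. For bounded continuous $\varphi$ it follows that
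\[
\ex\bigl[\ex_\tau\varphi(W_n^\tau)\bigr]\to\ex\varphi(W),\qquad
\ex\bigl[(\ex_\tau\varphi(W_n^\tau))^2\bigr]=\ex\bigl[\varphi(W_n^\tau)\varphi(W_n^{\tau'})\bigr]\to(\ex\varphi(W))^2,
\]
so $\ex_\tau\varphi(W_n^\tau)\to\ex\varphi(W)$ in probability. The convergence is uniform over the functions in Definition \ref{cwcdef}, because their restrictions to any compact interval form a totally bounded set and $(W_n^\tau)$ is tight. Thus $W_n^\tau\cwconv W$. (If one prefers to condition on the perturbations too, the same argument works with the same $\eta_i$ in both replicates.)

Finally, suppose that $C=C^\pi$, so that $\bar C=C$ and $L=L_C$. For each fixed $x$ we now have $(I-J)\mathbb B_n(x)=n^{-1/2}\sum_if_x(\xi_i)$ almost surely, with centered summands. So $(I-J)\mathbb B$ also has covariance $\ex f_x(\xi_1)f_y(\xi_1)$, and is equal in law to $(I-J)\mathbb M$. By Lemma \ref{lemcomm} and \eqref{Dlim},
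\[
\mathbb C-\mathbb C\circ\pi=L(I-J)\mathbb B\eql L(I-J)\mathbb M=\mathbb D-\mathbb D\circ\pi.
\]
Moreover, \eqref{Je}, \eqref{first} and Lemma \ref{lemcomm} give
\[
\sqrt n(C_n-C_n^\pi)=(I-J)\mathbb C_n+O(n^{-1/2})\convl\mathbb C-\mathbb C\circ\pi.
\]
Using Lemma \ref{lemint} once more in the case of $S_n$, we conclude that $W_n\convl\Gamma(\mathbb C-\mathbb C\circ\pi)\eql W$.
\end{proof}

\end{document}
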